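# Differential Dynamic Programming and the Minimal Interstage Communication for Quadratic Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many real numbers must pass between adjacent stages of a discrete optimal control problem if a stagewise method is to converge quadratically. For state dimension $d$, differential dynamic programming (DDP) passes $d(d+5)/2$ numbers per iteration. We consider all methods built from derivative evaluations, arithmetic, square roots and sign tests, and any boundary at least $d$ stages from both ends of the horizon. There are two main results. (i) Among iterations with bounded work and no memory, the DDP count is exactly minimal, however the messages are interleaved. With one number fewer, no superlinear error estimate is possible, even for convex linear-quadratic problems. (ii) With unlimited memory and subexponential work, a sweep method still needs at least $d(d+1)/8$ numbers per sweep to have order two on all $C^3$ problems.

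For methods with memory and subexponential work on $C^3$ problems, we also find, asymptotically in $d$, the best convergence rate per number passed. A modified DDP attains it.

**Key Words.** Optimal control, differential dynamic programming, stagewise methods, quadratic convergence, communication complexity.

## 1. Introduction

The problem is to choose a policy $u=(u_1,\dots,u_n)$, with $u_j\in\mathbb R^m$, that minimizes

$$V(u)=\sum_{j=1}^n L_j(x_j,u_j),\tag{1}$$

where $x_1$ is given and the states $x_j\in\mathbb R^d$ obey

$$x_{j+1}=f_j(x_j,u_j),\qquad 1\le j<n.\tag{2}$$

The data are at least $C^3$, and $u^*$ denotes a local minimizer at which the Hessian of $V$ is positive definite. Throughout,

$$D=d(d+1)/2 .$$

Murray and Yakowitz (Ref. 1) proved that Mayne's DDP algorithm (Ref. 2) takes a policy $\bar u$ near $u^*$ to a successor $u^+$ with

$$|u^+-u^*|\le C|\bar u-u^*|^2.\tag{3}$$

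Their wider aim was to learn what convergence rates are available to methods that work one stage at a time and whose cost grows moderately with $d$. They compared the three such families known to them. We address the question for all stagewise methods at once.

DDP pays for (3) by handing a symmetric $d\times d$ matrix from each stage to its predecessor. It is not evident that this is necessary. A state and a costate, $2d$ numbers in all, suffice to *verify* stationarity across a stage boundary. One might hope that an adaptive exchange of a few vectors could also *find* the solution to second order, or that a method with memory could send the matrix once and maintain it cheaply. We prove that both hopes fail.

Section 2 defines stagewise methods, and Section 3 reduces the question to one about two parties. Section 4 shows that the $D+2d$ numbers passed by DDP are exactly the minimum for iterations with bounded work and no memory. Section 5 treats methods with memory. It also proves a quantitative form of the closing assertion of Ref. 1, that quadratic convergence requires second derivatives of the dynamics. Section 6 gives modifications of DDP that asymptotically match the bounds for methods with memory.

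Earlier work on stagewise methods analyzes particular algorithms. Pantoja (Ref. 3) and Dunn and Bertsekas (Ref. 4) gave stagewise forms of Newton's method, and Liao and Shoemaker (Ref. 5) studied the convergence of DDP further. Baumgärtner, Messerer and Diehl (Ref. 6) found the common linear rate of the Gauss–Newton variants. All these algorithms pass a Riccati matrix.

The counting of real-valued messages is due to Abelson (Ref. 7). The closest lower bound known to us is that of Luo and Tsitsiklis (Ref. 8). They showed that order $d^2$ messages are needed to compute exactly an entry of the inverse of a sum of two matrices, for a restricted class of algebraic protocols. Abelson's bound for general smooth protocols gives only order $d$ there. Quadratic lower bounds are also known for the number of bits needed to solve integer linear systems (Refs. 9, 10). We need a different kind of bound, since our systems are uniformly well conditioned and need only be solved approximately.

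Saari and Simon (Ref. 11) asked a related question about the derivative information needed by price mechanisms. On the positive side, Islamov, Qian and Richtárik (Ref. 12) obtained superlinear distributed methods by sending compressed Hessian updates.

Our proofs use the product structure of the inputs that give the same messages, which is standard in communication complexity, and a theorem of Ben-Or (Ref. 13). Bounding the order of an iteration by successive invisible perturbations is an idea of Brent, Winograd and Wolfe (Ref. 14). The new steps are Lemmas 4.1 and 4.2.

## 2. Description of Stagewise Methods

A *program* is a computation tree whose operations are $+,-,\times,\div,\sqrt{\ }$ and sign tests. Arbitrary real constants are allowed, and an undefined operation returns zero. Its *depth* is the greatest number of operations on a path.

In a *stagewise method*, every number is held by some stage, and the rules are as follows.

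- Initially, stage $j$ holds its nominal control $\bar u_j$ and state $\bar x_j$.
- A stage may operate on the numbers it holds. It may evaluate its own $L_j$, $f_j$ and their available derivatives at any point it has computed.
- A stage may pass a number to an adjacent stage.
- The outcomes of sign tests are visible to all stages, free of charge.
- The $j$th control of each new policy must be produced by stage $j$.

Evaluations, messages and outputs count as operations. *Cut $i$* is the boundary between stages $i$ and $i+1$. Its *traffic* is the count of numbers that cross it in either direction. The cut is *interior* if $d\le i\le n-d$.

An *iteration without memory* is a stagewise program of finite depth that maps $\bar u$ to $u^+$. A *method with memory* runs indefinitely and may retain everything it has computed. It is a *sweep method* if, in each iteration, the traffic at the cut consists of one batch in one direction followed by one batch in the other. Its work is *subexponential* if the first $k$ iterations take at most $e^{o(k)}$ operations. Some limit on work is needed, because sign tests can publish digits without any traffic.

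The *order* of a run with errors $e_k=|u^k-u^*|$ is

$$\limsup_{k\to\infty}\,[\ln^+(1/e_k)]^{1/k}.$$

Quadratic convergence implies order at least two.

DDP fits these rules. Starting from $J_{n+1}=0$, stage $j$ forms the second-order Taylor polynomial $Q_j$ of $L_j+J_{j+1}\circ f_j$ at $(\bar x_j,\bar u_j)$. Minimizing $Q_j$ over the control gives an affine feedback law and a quadratic function $J_j$ of the state. The stage passes back the gradient of $J_j$ at $\bar x_j$ and its Hessian, which we denote by $P_j(\bar u)$. In the forward run, each stage applies its feedback law and passes on the new state. The traffic at each cut is

$$D+2d=d(d+5)/2 .$$

We use two known facts about DDP (Refs. 1, 5): near $u^*$, the matrices $(Q_j)_{uu}$ are positive definite, and (3) holds.

## 3. Notation for a Single Cut

Fix an interior cut $i$. Stages $1,\dots,i$ form *side $A$*, and the remaining stages form *side $B$*. Messages within a side are not counted.

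**A Family of Problems.** Take $m=1$. If $m>1$, give the other control components a quadratic cost and no effect on the state. Let $x_1=0$, and let the dynamics be the shift

$$f(x,u)=(x^2,\dots,x^d,u),$$

where superscripts denote coordinates. For strongly convex functions $A,B$ on $\mathbb R^d$, put

$$V(u)=\tfrac12\sum_{j\le i-d}u_j^2+A(f(x_i,u_i))+B(x_{i+1})+\tfrac12\sum_{j>i}(u_j-x_j^1)^2.\tag{4}$$

Thus $A$ occurs only in $L_i$, and $B$ only in $L_{i+1}$. The function $V$ is strongly convex.

For $p\in\mathbb R^d$, let $u(p)$ be the policy with

$$u_j=0\ \ (j\le i-d),\qquad (u_{i-d+1},\dots,u_i)=p,\qquad u_j=u_{j-d}\ \ (j>i).$$

Then $u^*=u(x^*)$, where $x^*$ minimizes $A+B$. Whenever a policy $u$ is produced, side $A$ holds $y_A=(u_{i-d+1},\dots,u_i)$, side $B$ holds $y_B=(u_{i+1},\dots,u_{i+d})$, and

$$|u-u^*|\ge\max\{|y_A-x^*|,\ |y_B-x^*|\}.\tag{5}$$

**The Local Linear System.** Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the Frobenius inner product. Write $w\odot e=(we^T+ew^T)/2$.

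Side $A$ has input $z_A=(g_A,E_A)\in\mathbb R^d\times\mathbb S$, and side $B$ has input $z_B=(g_B,E_B)$. The pair $z=(z_A,z_B)$ ranges over the cube $Z$ on which all entries lie in $[-1,1]$. Probabilities refer to the uniform distribution on $Z$. The two sides seek

$$\xi=-M^{-1}(g_A+g_B),\qquad M=M_0+\eta(E_A+E_B).\tag{6}$$

Here $M_0\in\mathbb S$ and $\eta\in(0,1]$ are constants such that $I\preceq M\preceq3I$ on $Z$. From here through Lemma 4.4, $C$ denotes constants that depend only on $d$.

Define linear maps on $\mathbb R^d\times\mathbb S$ by

$$\Lambda(g,E)=g+\eta E\xi,\qquad \Gamma(g,E)=E-\eta\,g\odot\xi .$$

Their norms are at most $C$. The derivative of $\xi$ with respect to either side's input is $-M^{-1}\Lambda$. With a star denoting the adjoint,

$$\Lambda^*w=(w,\ \eta\,w\odot\xi),\qquad \Gamma\Lambda^*=0.\tag{7}$$

**Dialogues.** Let $R\ge1$ and $0\le\ell<d$. A computation by the two sides is a *dialogue of type $(R,\ell)$* if its messages are divided into $R$ consecutive blocks, each of which either goes in one direction only or contains at most $\ell$ numbers. Blocks may be empty. Put

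$$D_\ell=(d-\ell)(d-\ell+1)/2,$$

so that $D_0=D$.

Call $z$ *regular* if, near $z$, three conditions hold: the path through the program is constant; all computed quantities are smooth in $z$; and every initial segment of the message list has Jacobians of constant rank with respect to $z_A$ and to $z_B$. A program of finite depth computes semialgebraic functions, so almost every $z$ is regular.

Near a regular $z$, consider the inputs of side $A$ that, with $z_B$ fixed, leave the first $q$ blocks unchanged. They form a manifold. Let $\Pi_q^A$ be the orthogonal projector onto its tangent space at $z_A$, and set

$$X_q^A=-M^{-1}\Lambda\Pi_q^A.\tag{8}$$

This matrix describes how $A$ can still move the solution without $B$ noticing. Define $\Pi_q^B$ and $X_q^B$ likewise. Every statement below also holds with the sides exchanged, and $\partial_\tau$ denotes differentiation in the direction $\tau$.

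**Lemma 3.1.** At a regular point:

(a) $\Pi_0^A=I$, and the ranges of $\Pi_q^A$ decrease with $q$. In each block, the rank falls by at most the count of numbers sent by $A$.

(b) If $\tau$ is in the range of $\Pi_q^B$, then $\partial_\tau\Pi_q^A=0$.

(c) If $\tau$ is in the range of $\Pi_R^A$ and $y$ is computed by $B$, then $\partial_\tau y=0$.

**Proof.** Work in a product neighborhood on which the path is constant. There, everything computed by $B$ is determined by $z_B$ and the messages received. This proves (c). It also shows that a message from $B$ does not shrink the manifold of $A$. A message from $A$ adds one equation, and (a) follows.

If $(z_A',z_B)$ and $(z_A,z_B')$ give the same first $q$ blocks as $(z_A,z_B)$, then so does $(z_A',z_B')$, by induction on the messages. Hence the manifold of $A$ stays the same when $z_B$ moves within the manifold of $B$. This proves (b). □

## 4. Traffic and Quadratic Convergence

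**Overview of the Proof.** It is not enough to examine the end of the dialogue. The inputs with a given solution and a given costate form a product set of codimension only $2d$. We therefore follow the whole history.

Suppose that $A$ has revealed enough to fix the component of its gradient along $w$ at the solution, while $B$ can still move the solution along $e$. Since $A$ does not know where along $e$ the solution lies, it must also have revealed the Hessian component $w\odot e$. This is Lemma 4.1. Lemma 4.2 shows that, in whatever order the sides give up their freedom, these components have total dimension at least $D$ when $\ell=0$. Lemmas 4.3 and 4.4 show that the derivative bounds needed for this argument hold at most inputs.

For $K>1$, define thresholds and spectral filters by

$$\theta_q=\tfrac13(\eta/K^2)^q,\qquad Y_q^A=\theta_q^2\,\big[\theta_q^2I+X_q^A(X_q^A)^*\big]^{-1}.$$

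The singular value decomposition gives

$$\|Y_q^A\|\le1,\qquad \|(X_q^A)^*Y_q^A\|\le\theta_q.\tag{9}$$

Call a regular point *$K$-tame* if, for both sides, all $1\le q\le R$, and all unit directions $\tau$,

$$\|\partial_\tau Y_q\|\le K,\qquad \|\partial_\tau(X_q^*Y_q)\|\le K\theta_q.\tag{10}$$

Each $X_q$ has $d$ singular values, counting zeros. We use two subspaces of $\mathbb R^d$:

- $U_q^B$ is spanned by the left singular vectors of $X_q^B$ with singular value at least $\theta_{q-1}$.
- $W_q^A$ is the image under $M^{-1}$ of the span of the left singular vectors of $X_q^A$ with singular value less than $\theta_q$.

**Lemma 4.1.** At a $K$-tame point, for any unit vectors $w\in W_q^A$ and $e\in U_q^B$, there is $w'\in\mathbb R^d$ such that

$$\big|\Pi_R^A\big(\Lambda^*w'+(0,w\odot e)\big)\big|\le C/K,\qquad |w'|\le C/(K\theta_R).\tag{11}$$

**Proof.** By bilinearity and the bounds on $M$, it suffices to treat $w=M^{-1}v$, where $v$ and $e$ are among the unit singular vectors just described.

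We have $Y_q^Av=\gamma v$ with $1/2\le\gamma\le1$. Hold $v$ and $\gamma$ fixed, and extend $w$ to nearby inputs by $w=M^{-1}Y_q^Av/\gamma$. By (8), the identity

$$\Pi_q^A\Lambda^*w=-(X_q^A)^*Y_q^Av/\gamma\tag{12}$$

holds in a neighborhood.

There is a unit vector $\tau$ in the range of $\Pi_q^B$ with $\partial_\tau\xi=\sigma e$ and $\sigma\ge\theta_{q-1}$. Differentiate (12) along $\tau$. Lemma 3.1(b), (7) and (10) give

$$\big|\Pi_q^A\big(\Lambda^*\partial_\tau w+(0,\ \eta\sigma\,w\odot e)\big)\big|\le2K\theta_q,\qquad |\partial_\tau w|\le CK.$$

Divide by $\eta\sigma$, which is at least $K^2\theta_q$, and put $w'=\partial_\tau w/(\eta\sigma)$. Since $\theta_q\ge\theta_R$ and the range of $\Pi_R^A$ lies in that of $\Pi_q^A$, (11) follows. □

**Lemma 4.2.** There is $K_0=K_0(d)>1$ such that the following holds at every $K$-tame point of a dialogue of type $(R,\ell)$, for $K\ge K_0$.

(a) If one of $\|X_R^A\|$, $\|X_R^B\|$ is less than $\theta_R$, the traffic is at least $D_\ell$.

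(b) If both are less than $\theta_R$, the traffic is at least $D_\ell+2d$.

**Proof.** *Step 1: a space of revealed Hessian components.* For $k\ge1$, consider the indices $q$ with $\dim U_q^B\ge k$. Choose one, $q(k)$, that maximizes $\dim W_q^A$, and call the maximum $\omega_k$. If there is no such index, put $\omega_k=0$.

As long as $q(k)$ exists, choose successively unit vectors $e_k\in U_{q(k)}^B$ orthogonal to $e_1,\dots,e_{k-1}$. Put

$$W^{(k)}=W_{q(k)}^A\cap\{e_1,\dots,e_{k-1}\}^\perp .$$

The identity

$$2\langle w\odot e,\ \tilde w\odot\tilde e\rangle=\langle w,\tilde w\rangle\langle e,\tilde e\rangle+\langle w,\tilde e\rangle\langle e,\tilde w\rangle$$

shows that the spaces $W^{(k)}\odot e_k$ are mutually orthogonal, and that $|w\odot e_k|^2\ge|w|^2/2$. Their sum $\mathcal S^A$ therefore satisfies

$$\dim\mathcal S^A\ge\sum_k\max\{\omega_k-k+1,\ 0\}.\tag{13}$$

Moreover, each unit $S\in\mathcal S^A$ is a sum of at most $d$ terms $w_k\odot e_k$ with $|w_k|\le\sqrt2$. By Lemma 4.1, there is $w'$ with

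$$\big|\Pi_R^A\big(\Lambda^*w'+(0,S)\big)\big|\le C/K,\qquad |w'|\le C/(K\theta_R).\tag{14}$$

*Step 2: each dimension costs one number.* Let $N=\ker\Pi_R^A$. By Lemma 3.1(a), side $A$ sends at least $\dim N$ numbers. We use the following fact: if every unit vector of one subspace is at distance less than $1$ from a second subspace, then the second has at least the dimension of the first.

By (14), $\Lambda^*w'+(0,S)$ is within $C/K$ of $N$. Applying $\Gamma$ and (7), we find that $S$ is within $C/K$ of $\Gamma N$. For $K_0$ large, this gives

$$\dim N\ge\dim\mathcal S^A.\tag{15}$$

Suppose in addition that $\|X_R^A\|<\theta_R$. Then, for every $w$,

$$|\Pi_R^A\Lambda^*w|=|(X_R^A)^*Mw|\le3\theta_R|w|.$$

By (14), $(0,S)$ is now itself within $C/K$ of $N$. Also, $\Lambda^*w$ is within $|w|/K^2$ of $N$. The vectors $\Lambda^*w+(0,S)$, with $w\in\mathbb R^d$ and $S\in\mathcal S^A$, form a space of dimension $d+\dim\mathcal S^A$. A unit vector of this space has $|w|\le1$ and $|S|\le C$, so it is within $C/K$ of $N$. Hence

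$$\dim N\ge d+\dim\mathcal S^A.\tag{16}$$

*Step 3: counting.* Construct $\mathcal S^B$ symmetrically. By (15) and (16), it remains to show, under the hypothesis of (a), that

$$\dim\mathcal S^A+\dim\mathcal S^B\ge D_\ell.\tag{17}$$

Let $a_q$ and $b_q$ count the singular values of $X_q^A$ and $X_q^B$, respectively, that are at least $\theta_q$. Since $\Lambda\Lambda^*\succeq I$ and $M\preceq3I$, we have $a_0=b_0=d$. By hypothesis, $a_R=0$ or $b_R=0$.

There are $D_\ell$ pairs of positive integers $(k,k')$ with $k+k'\le d+1-\ell$. For each pair, let $q$ be the first index at which

$$a_q<k'+\ell\qquad\text{or}\qquad b_q<k+\ell .$$

This index exists and is positive. Charge the pair to $A$ if the first inequality holds, and to $B$ otherwise.

Suppose that the pair is charged to $A$. Then $a_q<a_{q-1}$, although the threshold has decreased, so $A$ sent something in block $q$. By the definition of a block, $B$ sent at most $\ell$ numbers in it. Restricting a linear map to a subspace of codimension at most $\ell$ lowers the count of singular values above a threshold by at most $\ell$. Therefore

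$$\dim U_q^B\ge b_{q-1}-\ell\ge k,\qquad \dim W_q^A=d-a_q\ge d+1-\ell-k'.$$

It follows that

$$k\le d+1-\ell-k'\le\omega_k .$$

For fixed $k$, at most $\max\{\omega_k-k+1,0\}$ values of $k'$ satisfy this. By (13), at most $\dim\mathcal S^A$ pairs are charged to $A$. Exchanging $k$ and $k'$ shows that at most $\dim\mathcal S^B$ are charged to $B$. This proves (17). □

**Lemma 4.3.** If a real function $F$ on $Z$ is computed by a program of depth $T\ge1$, then for all $\theta,K>0$,

$$\Pr\{|F|\le\theta\ \text{ and }\ |\nabla F|>K\theta\}\le C^T/K .$$

**Proof.** Ben-Or (Ref. 13) proved that a subset of $\mathbb R^p$ decided by a program of depth $T$ has at most $c^{\,p+T}$ connected components, for an absolute constant $c$.

Restrict $F$ to a line parallel to a coordinate axis. Each level set then has at most $C^T$ components. The restriction is semialgebraic, hence piecewise smooth and monotone, and all but finitely many of its level sets are finite. Thus

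$$\int_{|F|\le\theta}|F'|=\int_{-\theta}^{\theta}\#\{F=t\}\,dt\le2\theta C^T .$$

Integrate over the other coordinates, sum over the axes, and apply Markov's inequality. □

We say that a side *names* a point of $\mathbb R^d$ when it designates $d$ numbers that it holds. Naming counts as an operation.

**Lemma 4.4.** Let a dialogue of type $(R,\ell)$ be carried out by a program of depth at most $T$, where $T\ge R$, and let $K\ge K_0$. Outside a set of probability at most $C^T/K$, the following holds.

(a) If the traffic is less than $D_\ell$, every point $y$ named by either side satisfies

$$|y-\xi|>\theta_R/K^2.\tag{18}$$

(b) If the traffic is less than $D_\ell+2d$, then one of the sides names only points that satisfy (18).

**Proof.** Differentiating the program one operation at a time computes the message gradients at all regular points. The Gram–Schmidt process then computes the projectors. So the entries of $Y_q$ and $X_q^*Y_q$ agree, on an open set of full measure, with functions computed in depth $CT$. By (9) and Lemma 4.3, applied entrywise, $z$ is $K$-tame outside a set of probability $C^T/K$.

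Apply Lemma 4.3 also to the coordinates of $\xi-y$, where $y$ is the $k$th point named by a side, $k\le T$, or zero if there is none. Outside a further set of probability $C^T/K$,

$$|\xi-y|\le\theta_R/K^2\quad\Longrightarrow\quad|\partial_\tau(\xi-y)|\le\theta_R/K\ \text{ for all unit }\tau .$$

Suppose that $B$ names a point $y$ violating (18). For $\tau$ in the range of $\Pi_R^A$, Lemma 3.1(c) gives $\partial_\tau(\xi-y)=X_R^A\tau$. Hence $\|X_R^A\|<\theta_R$. The same holds with the sides exchanged, and Lemma 4.2 gives both assertions. □

We can now prove the central result.

**Theorem 4.1.** Suppose that a stagewise iteration without memory has traffic less than $d(d+5)/2$ at some interior cut. Then there are a problem with linear dynamics and convex quadratic costs, a constant $\gamma>0$, and a sequence of policies $\bar u$ tending to the unique minimizer $u^*$, along which

$$|u^+-u^*|>\gamma\,|\bar u-u^*| .$$

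Consequently, among stagewise iterations without memory that satisfy (3) on every problem, DDP has the least possible traffic at every interior cut.

**Proof.** Put $\eta=1/(2d)$ and $M_0=2I$. In (4), take

$$A(x)=h_A^Tx+\tfrac12x^T(I+\eta E_A)x,\qquad B(x)=h_B^Tx+\tfrac12x^T(I+\eta E_B)x .$$

For $p,\lambda\in[-1,1]^d$, $0<\varepsilon\le1$ and $z\in Z$, let

$$h_A=\lambda+\varepsilon g_A-(I+\eta E_A)p,\qquad h_B=-\lambda+\varepsilon g_B-(I+\eta E_B)p.\tag{19}$$

Then $x^*=p+\varepsilon\xi$. Start from $\bar u=u(p)$, so that $|\bar u-u^*|\le C_1\varepsilon$ with $C_1=C_1(d,n)$.

Regard $p,\lambda,\varepsilon$ as constants. The iteration is a dialogue of type $(D+2d,0)$, with at most one message per block. Its depth is bounded independently of these constants. Let the sides name $(y_A-p)/\varepsilon$ and $(y_B-p)/\varepsilon$. Choose $K$ so that the exceptional probability in Lemma 4.4 is at most $1/2$. By part (b) and (5),

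$$|u^+-u^*|>c_1\varepsilon\tag{20}$$

with probability at least $1/2$, where $c_1=\theta_R/K^2$ does not depend on $p,\lambda,\varepsilon$.

It remains to find one problem for which this happens at arbitrarily small $\varepsilon$. Let $p$ and $\lambda$ also be uniformly distributed. For fixed $z$, the map $(p,\lambda)\mapsto(h_A,h_B)$ in (19) is affine, and its determinant has modulus $\det M\ge1$. So the parameters $(h_A,h_B,E_A,E_B)$ have a density and a support that are bounded independently of $\varepsilon$.

Let $\mathcal P_\varepsilon$ be the set of parameters in this support for which some start within $C_1\varepsilon$ of $u^*$ satisfies (20). These sets are semialgebraic, lie in one bounded set, and have measure bounded below. Hence some problem belongs to $\mathcal P_{1/k}$ for infinitely many $k$. Take $\gamma=c_1/C_1$. □

For exact solution of linear equations, the messages need not be algebraic.

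**Corollary 4.1.** Suppose that the two sides exchange numbers in a fixed order, each a smooth function of the sender's input and the earlier messages. If both sides can then determine $\xi$ exactly, for all $z$ in a nonempty open subset of $Z$, at least $D+2d$ numbers are exchanged. This count is attained.

**Proof.** Use one block per message. Choose a regular point near which every $X_q$ has constant rank. For $X=X_q$, the projector $\Omega$ onto $\ker X^*$ is smooth there, and

$$Y_q=\Omega+\theta_q^2(\theta_q^2I+XX^*+\Omega)^{-1}(I-\Omega),\qquad X^*\Omega=0 .$$

Since $XX^*+\Omega$ is positive definite, the derivatives of $Y_q$ and $X^*Y_q$ are $O(1)$ and $O(\theta_q^2)$, uniformly for $\theta_q\le1$. The point is therefore $K$-tame for large $K$. Exactness and Lemma 3.1(c) give $X_R^A=X_R^B=0$. Lemmas 3.1, 4.1 and 4.2 used only smoothness, so Lemma 4.2(b) applies.

To attain the count, $B$ sends its input and $A$ returns $\xi$. □

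## 5. Methods with Memory

On a quadratic problem, a method with memory needs to send a Hessian only once. On a nonlinear problem, we show that it must keep doing so.

Consider a method by which the two sides minimize $A+B$, starting from a point known to both. Each side can evaluate its own function and the derivatives up to order $s$, where $s\ge3$. The starting point, the evaluation points and the outputs all count as named points.

**Lemma 5.1.** Suppose that every run is divided into epochs, each a dialogue of type $(R,\ell)$ with traffic less than $D_\ell$. Suppose also that the first $j$ epochs take at most $T_j=e^{o(j)}$ operations. Put

$$\mu=1+(s-2)(R+1).$$

Then there are $C^s$ functions $A,B$, with Hessians between $I/2$ and $3I/2$, and starting points $p_k\to x^*$, with the following property. In the run from $p_k$, every point named in the first $j$ epochs is at distance at least $\exp(-C_k\mu^j)$ from $x^*$.

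**Proof.** We build the functions in steps $j=1,2,\dots$. At step $j$, a new run starts from a point $p_j$, and each run $k\le j$ executes its epoch $j-k+1$. Before step $j$, we have functions $A_j,B_j$ and a closed ball $\mathcal B_j$, with center $p_j$ and radius $\delta_j\le1$, such that:

(i) $A_j$ and $B_j$ are quadratic on $\mathcal B_j$, and $\nabla(A_j+B_j)(p_j)=0$;

(ii) no point named at an earlier step lies in $\mathcal B_j$.

Begin with $A_1=B_1=|x|^2/2$, $p_1=0$ and $\delta_1=1$.

Let $\psi(y)$ be a $C^s$ piecewise polynomial function of $|y|^2$ that equals $1$ for $|y|\le1/2$ and $0$ for $|y|\ge1$. For a small constant $\kappa\le1/(8d)$, put $\eta_j=\kappa2^{-j}\delta_j^{s-2}$. Given $z\in Z$, define

$$A_{j+1}(x)=A_j(x)+\eta_j\delta_j^2\,\psi(y)\big(g_A^Ty+\tfrac12y^TE_Ay\big),\qquad y=(x-p_j)/\delta_j,\tag{21}$$

and define $B_{j+1}$ likewise. The added term has $C^s$ norm $O(\kappa2^{-j})$. For $\kappa$ small, all the Hessians therefore stay between $I/2$ and $3I/2$. By (ii), no earlier evaluation is affected.

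On the ball of radius $\delta_j/2$ about $p_j$, the new functions are quadratic. The minimizer of their sum is

$$p_{j+1}=p_j+\eta_j\delta_j\xi,$$

where $\xi$ is given by (6) with $\eta=\eta_j$ and $M_0=\nabla^2(A_j+B_j)(p_j)$. Indeed, $|\xi|\le2\sqrt d$, so $|p_{j+1}-p_j|\le\delta_j/4$.

All numbers computed at earlier steps are independent of $z$, and we treat them as constants. A side can evaluate its function (21), with derivatives, from its own input in $O(j)$ operations. So each of the $j$ current epochs is a dialogue of depth $O(jT_j)$ on $Z$. Rescale its named points by $x\mapsto(x-p_j)/(\eta_j\delta_j)$.

Choose $K_j\ge K_0$, with $\ln K_j=O(jT_j)$, so that the exceptional probability in Lemma 4.4 is at most $1/(2j)$ for each run. Fix a $z$ that is exceptional for none. By part (a) of that lemma, every point named at step $j$ is farther than $2\delta_{j+1}$ from $p_{j+1}$, where

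$$\delta_{j+1}=\tfrac16\,\delta_j\,(\eta_j/K_j^2)^{R+1}.\tag{22}$$

The ball $\mathcal B_{j+1}$ lies within $\delta_j/2$ of $p_j$. Thus (i) and (ii) hold at the next step.

The functions converge in $C^s$ to limits $A,B$. The centers converge to the minimizer $x^*$ of $A+B$, which lies in every $\mathcal B_j$. By (ii), the runs on $A,B$ are the runs just constructed. Every point named up to step $j$ is thus at distance at least $\delta_{j+1}$ from $x^*$. Finally, (22) gives

$$\ln(1/\delta_{j+1})=\mu\ln(1/\delta_j)+O(jT_j).$$

Since $\sum_j jT_j\mu^{-j}<\infty$, we obtain $\ln(1/\delta_j)=O(\mu^j)$. □

For a method that is not organized in sweeps, progress is best measured against traffic. Let $e(t)$ be the error of the last policy completed before the $(t+1)$st number crosses the cut. The *efficiency* of the run is

$$\limsup_{t\to\infty}\ t^{-1}\ln^+\ln^+(1/e(t)).$$

When efficiency is discussed, subexponential work means that at most $e^{o(t)}$ operations precede that crossing.

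**Theorem 5.1.** Fix an interior cut, an integer $s\ge3$, and a stagewise method with memory and subexponential work. For each assertion below, there are a $C^s$ problem with strongly convex $V$, and a sequence of starting policies tending to $u^*$, for which the stated bound holds.

(a) If the method is a sweep method with traffic at most $b$ per iteration, and $r$ is a positive integer with $rb<D$, then the order is at most

$$[1+(s-2)(2r+1)]^{1/r}.$$

For $s=3$, this is $(2r+2)^{1/r}$. In particular, if $s=3$ and $b<d(d+1)/8$, the order is at most $10^{1/4}<1.78$.

(b) However the messages are interleaved, the efficiency is at most $(2+o(1))\,d^{-2}\ln d$. Here $d\to\infty$ with $s$ fixed, and the $o(1)$ term does not depend on the method.

**Proof.** Use the problems (4), inequality (5), and Lemma 5.1.

For (a), let an epoch consist of $r$ iterations. It has type $(2r,0)$ and traffic less than $D$. Hence $\ln^+(1/e_k)=O(\mu^{k/r})$ with $\mu=1+(s-2)(2r+1)$. If $b<D/4$, take $r=4$.

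For (b), put $\ell=\lceil d/\ln d\rceil$, and let an epoch contain $D_\ell-1$ messages. Grouping them $\ell$ at a time gives type $(R,\ell)$ with $R=O(d\ln d)$. The efficiency is at most $(\ln\mu)/(D_\ell-1)$. Now $\ln\mu\le(1+o(1))\ln d$ and $D_\ell=(1+o(1))d^2/2$. □

**Example 5.1.** Take $d=40$, the largest state dimension mentioned in Ref. 1. DDP passes $900$ numbers across each cut, and no iteration without memory can satisfy (3) with $899$ at an interior cut. A sweep method that exchanges only a state and a costate has $b=80$, so we may take $r=10$. Whatever it remembers, if its work is subexponential, its order on some $C^3$ problem is at most $22^{1/10}<1.37$.

Ref. 1 supports its assertion about second derivatives by examining the scheme that linearizes the dynamics. Finite differences show that the assertion must involve a limit on the number of evaluations. The next result supplies such a limit, and it is not confined to stagewise methods.

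**Corollary 5.1.** Let the state dimension be $d+1$, let $n\ge2d$, and suppose that $r=\lfloor(D-1)/(2d+1)\rfloor$ is positive. Consider any program with memory and subexponential work that may evaluate the costs with three derivatives, but obtains only values and Jacobians of the dynamics, at no more than $\nu$ points per stage and iteration. On some $C^3$ problem, from starts tending to $u^*$, its order is at most $(2r+2)^{\nu/r}$. Quadratic convergence on all $C^3$ problems therefore requires

$$\nu\ge\frac{r}{\log_2(2r+2)}=(1+o(1))\frac{d}{4\log_2d}.$$

**Proof.** In (4), take $i=d$ and add a state coordinate $c$ with $c_1=0$. Let it stay constant, except that $c_{i+2}=c_{i+1}+B(x_{i+1})$. Remove $B$ from $L_{i+1}$ and add $c_n$ to $L_n$. Then $V$ is unchanged, and $B$ occurs only in the dynamics.

Let side $A$ run the entire program. An evaluation of $f_{i+1}$ with its Jacobian requires $d$ numbers to be sent to side $B$ and $d+1$ to be returned. We may assume that exactly $\nu$ such evaluations occur per iteration. Apply Lemma 5.1 with $s=3$ to epochs of $r$ evaluations, which have type $(2r,0)$, and to the outputs $y_A$. □

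## 6. Modified DDP Methods

The bounds of Theorem 5.1 are approached by sending value Hessians less often. The reuse of old derivative matrices goes back to Shamanskii (Ref. 15), and its efficiency was studied by Brent (Ref. 16).

At any chosen cuts $j$, let stage $j$ use a stored symmetric matrix $\hat P_{j+1}$ in place of the Hessian of $J_{j+1}$. Gradients and states are passed as usual.

**Lemma 6.1.** Put $e=|\bar u-u^*|$ and $\Delta=\max_j\|\hat P_{j+1}-P_{j+1}(u^*)\|$. For small $e$ and $\Delta$, the modified successor satisfies

$$|u^+-u^*|\le Ce(e+\Delta),$$

where $C$ depends on the problem.

**Proof.** Write the successor as $\Psi(\bar u,\mathcal D(\bar u),\hat P)$, where $\mathcal D(\bar u)$ lists the first and second derivatives of the data along the nominal trajectory. Near the point of interest, $\Psi$ is $C^2$ and $\mathcal D$ is $C^1$.

At $\bar u=u^*$, backward induction shows that the gradients passed are the costates and that every $(Q_j)_u$ vanishes, whatever the stored matrices. Thus $\Psi(u^*,\mathcal D(u^*),\hat P)=u^*$ for all nearby $\hat P$. It follows that $\partial\Psi/\partial\hat P=O(e)$.

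The choice $\hat P_{j+1}=P_{j+1}(\bar u)$ gives ordinary DDP, and it differs from the stored matrices by $O(e+\Delta)$. The result now follows from (3). □

A method *attains* an order or an efficiency if it achieves at least that value on every $C^3$ problem, from all starts sufficiently near $u^*$.

**Theorem 6.1.** Fix an interior cut, and consider stagewise methods with memory and subexponential work.

(a) Let $\rho(d,b)$ be the supremum of the orders attained by sweep methods with traffic at most $b$ per iteration at that cut. If $b/d\to\infty$ and $b/d^2\to0$, then

$$\ln\rho(d,b)=(2+o(1))\,\frac b{d^2}\,\ln\frac{d^2}b .$$

(b) As $d\to\infty$, the supremum of the attainable efficiencies is $(2+o(1))\,d^{-2}\ln d$. One modified DDP method attains this asymptotic value at all cuts simultaneously.

**Proof.** The upper bounds follow from Theorem 5.1 with $s=3$, taking $r=\lfloor(D-1)/b\rfloor$ in part (a).

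For the lower bound in (a), put $r'=\lceil D/(b-2d)\rceil$ and modify DDP only at the given cut $i$. Spend $r'$ initial sweeps sending $P_{i+1}(\bar u)$, without changing the policy. Thereafter, send the gradient and the state in each sweep, and refresh $b-2d$ entries of the stored matrix in cyclic order.

Every stored entry then comes from one of the last $r'$ policies. Since $P_{i+1}$ is locally Lipschitz, Lemma 6.1 shows inductively that the errors decrease and that

$$e_{k+1}\le Ce_ke_{k-r'+1}.$$

Taking logarithms, we see that the order is at least the root $\rho>1$ of $\rho^{r'-1}(\rho-1)=1$. As $r'\to\infty$, this root satisfies $\ln\rho\sim(\ln r')/r'$. Both $r$ and $r'$ are asymptotic to $d^2/(2b)$, so the bounds agree.

For (b), use cycles of $k$ sweeps. The first sweep is ordinary DDP, and the others reuse its value Hessians at every cut. By Lemma 6.1, a cycle takes an error $e$ to $O(e^{k+1})$. Its traffic at each cut is $D+2dk$. The efficiency is therefore at least $\ln(k+1)/(D+2dk)$, and $k=\lceil d/\ln d\rceil$ gives the stated value. □

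## 7. Conclusions

Stationarity can be checked across a stage boundary with $2d$ numbers, but a quadratically convergent iteration without memory must pass $d(d+5)/2$ across every interior cut. The value gradient, the value Hessian and the state, which DDP has passed since its introduction, meet this bound exactly. For sweep methods with subexponential work on $C^3$ problems, memory can save at most a factor of about four in large dimension. Larger savings lower the order, at the rate found in Theorem 6.1.

These results concern traffic, and do not show that the arithmetic cost of DDP is minimal. The bounds for methods with memory depend on the smoothness index $s$ and do not cover analytic problems. We have also not determined the exact traffic, between $d(d+1)/8$ and $d(d+5)/2$, at which a sweep method with memory first attains order two.
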